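\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=25mm,right=25mm,top=25mm,bottom=30mm]{geometry}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{statement}{Statement}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\def\eps{\varepsilon}

\begin{document}
\title{On the pointwise decay of the inverse of a triangular Toeplitz matrix with slowly decaying elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study half-infinite triangular Toeplitz matrices generated by a non-increasing aperiodic sequence $a_k$ which varies regularly with index $-\alpha$, $0<\alpha<1$.
We find necessary and sufficient conditions for the elements $b_k$ of the inverse matrix to be $O(k^{-2}a_k^{-1})$, and to be asymptotic to a constant multiple of $k^{-2}a_k^{-1}$.
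The latter is a strong renewal theorem for the increments of a renewal sequence with infinite mean.
The conditions are explicit if $\alpha>1/2$, if the sequence is convex, or if $a_k=ck^{-\alpha}+O(k^{-\alpha-\eps})$.
For $\alpha>1/2$ the asymptotic formula always holds in the mean.
For $\alpha\leq1/2$ the general criterion contains a kernel computed from the leading elements of the matrix, and we prove that this kernel cannot be replaced by its asymptotics.
\par {\it AMS:} 15A09, 15B05, 45E10, 60K05
\end{abstract}

\section{Introduction}
Let a sequence $1=a_0\geq a_1\geq\ldots>0$ generate the half-infinite Toeplitz matrix $A$, and write
$$
A=\begin{bmatrix} a_0&&&\\ a_1&a_0&&\\ a_2&a_1&a_0&\\ \cdot&\cdot&\cdot&\cdot\end{bmatrix},
\qquad
B=A^{-1}=\begin{bmatrix} b_0&&&\\ b_1&b_0&&\\ b_2&b_1&b_0&\\ \cdot&\cdot&\cdot&\cdot\end{bmatrix}.
$$
The partial sums $u_k=b_0+\ldots+b_k$ form the \emph{fundamental matrix}.
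If $a_k\to0$, the numbers $d_k=a_{k-1}-a_k$ are a probability distribution, $u_k$ is its renewal sequence, and $b_k$ are the increments of this sequence.
Discretised Abel equations give $a_k$ of order $k^{-\alpha}$ with $0<\alpha<1$, and we ask how fast the individual elements $b_k$ decay in this case.

For $\alpha>1$ the theorem of Jaffard~\cite{jaffard} applies: an inverse which is bounded on $l^2$ inherits the estimate $O(k^{-\alpha})$.
Precise asymptotics for summable $a$ can be found in~\cite{grubel}.
The case of slow decay, $\sum a_k=\infty$, was taken up by Ford, Savostyanov and Zamarashkin~\cite{fsz}.
They proved that $u_k\to0$, and that $\sum|b_k|=2$ if $a$ is log--convex (cf.~\cite{efp,kaluza}).
For $a_k=(1+k)^{-\alpha}$ they observed numerically that $b_k$ decays at the rate $2-\alpha$, as a derivative of $u_k$ should.
Monotonicity alone does not even make $B$ bounded, see~\cite{gt}, so some regularity has to be assumed.

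Suppose that $a$ is aperiodic and varies regularly with index $-\alpha$, $0<\alpha<1$.
The behaviour of the fundamental matrix is then fully understood.
Garsia and Lamperti~\cite{gl} proved the \emph{strong renewal theorem} $u_k\sim\pi^{-1}\sin(\pi\alpha)/(ka_k)$ for $\alpha>1/2$.
For $\alpha\leq1/2$ Doney~\cite{doney} showed that $d_k=O(a_k/k)$ is sufficient, and Caravenna and Doney~\cite{cd} obtained a necessary and sufficient condition.
Formal differentiation suggests for the inverse matrix the bound
\begin{equation}\label{B}
 b_k=O\Bigl(\frac1{k^2a_k}\Bigr)
\end{equation}
and the asymptotic formula
\begin{equation}\label{A}
 b_k\sim-\frac{\gamma}{k^2a_k},\qquad \gamma=\frac{(1-\alpha)\sin\pi\alpha}{\pi}.
\end{equation}
Much less is known about these relations.
Singularity analysis~\cite{fo} yields~\eqref{A} when the generating function has a suitable analytic continuation.
Topchii~\cite{top1,top2} proved its continuous analogue under regularity assumptions on the density of the step, and Alexander and Berger~\cite{ab} estimated the increments when $d_k$ varies regularly.
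We are not aware of an earlier necessary and sufficient condition for~\eqref{B} or~\eqref{A}.

We give such conditions for all $0<\alpha<1$, under the assumptions of the previous paragraph.
They become explicit in three cases.
\begin{enumerate}
\item If $\alpha>1/2$, then~\eqref{A} holds if and only if
$$
\lim_{\delta\to0}\limsup_{k\to\infty}\;k^2a_k\sum_{0\leq j\leq\delta k}\frac{d_{k-j}}{(j+1)^2a_j^2}=0 .
$$
\item If $a$ is convex, in particular log--convex, then~\eqref{A} holds if and only if
$$
\lim_{\delta\to0}\limsup_{k\to\infty}\;k^2a_k\sum_{0\leq j\leq\delta k}\frac{d_{k-j-1}-d_{k-j}}{(j+1)a_j^2}=0 .
$$
\item If $a_k=ck^{-\alpha}+O(k^{-\alpha-\eps})$, then $b_k=O(k^{\alpha-2})$ if and only if the fractional difference of $a$ of order $2-2\alpha$ is $O(k^{\alpha-2})$.
\end{enumerate}
The last statement is a counterpart of Jaffard's theorem for slow decay.
It shows that inversion costs $2-2\alpha$ derivatives.
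For $\alpha<1/2$ this is more than one derivative, and we shall see that~\eqref{B} can then fail even for log--convex sequences.

Our main tool is differentiation of the generating function, a classical device in renewal theory~\cite{cnw} and the Toeplitz form of the commutator argument in~\cite{jaffard}.
As in~\cite{doney,cd}, the obstruction comes from a single large step of the renewal process.
Here its contribution has no fixed sign.

Section~\ref{DEF} contains notation and elementary estimates.
In Section~\ref{NEC} we show that~\eqref{B} forces a certain smoothness of $a$.
In Section~\ref{GEN} we prove the general criterion, and in Section~\ref{EXP} we derive its explicit forms in cases 1 and 2.
Section~\ref{REF} treats case 3 and shows that for $\alpha\leq1/2$ the general criterion cannot be simplified in the same way.
Examples are collected in Section~\ref{EX}.

\section{Preliminaries and definitions}\label{DEF}
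Sequences are extended by zero to negative indices.
We write $x(z)=\sum x_kz^k$ for the generating function, $x*y$ for convolution, and $\Delta_hx_k=x_k-x_{k-h}$, $\Delta=\Delta_1$.
For real $\nu$ the operator $\Delta^\nu$ multiplies the generating function by $(1-z)^\nu$.
With $d_0=0$ we have
$$
b(z)=\frac1{a(z)},\qquad (1-z)a(z)=1-d(z),\qquad u(z)=\frac1{1-d(z)} .
$$
\begin{definition}
A sequence $1=a_0\geq a_1\geq\ldots>0$ is \emph{admissible of index} $\alpha\in(0,1)$ if $a_{\lfloor xk\rfloor}/a_k\to x^{-\alpha}$ for all $x>0$, and $\gcd\{k:d_k>0\}=1$.
\end{definition}
Throughout the paper $a$ is admissible.
The aperiodicity condition holds if $a_1<1$. It ensures that $d(z)\neq1$ for $|z|\leq1$, $z\neq1$.

Constants in $\lesssim$ and $O(\cdot)$ do not depend on the indices.
In estimates containing a power of a small parameter $\delta$ they do not depend on $\delta$ either.
Terms $o(1)$ refer to $k\to\infty$ with $\delta$ fixed.

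We use three standard facts on a positive regularly varying sequence $s$ of index $\nu$, see~\cite[Sec.~1.5]{bgt}.
The convergence $s(\lfloor xk\rfloor)/s(k)\to x^\nu$ is locally uniform in $x>0$.
For each $\eps>0$ Potter's bounds give
$$
(j/k)^{\nu+\eps}\lesssim s(j)/s(k)\lesssim(j/k)^{\nu-\eps},\qquad 1\leq j\leq k .
$$
By Karamata's theorem $ks(k)/|\nu+1|$ is asymptotic to $\sum_{j\leq k}s(j)$ if $\nu>-1$, and to $\sum_{j>k}s(j)$ if $\nu<-1$.

The following sequences have indices $n\alpha-1$ and $n\alpha-2$:
$$
p_n(k)=\frac1{(k+1)a_k^n},\qquad q_n(k)=\frac1{(k+1)^2a_k^n}.
$$
Thus~\eqref{B} and~\eqref{A} read $b_k=O(q_1(k))$ and $b_k\sim-\gamma q_1(k)$.
\begin{definition}
A quantity $S(k,\delta)$ is \emph{negligible} if $\lim_{\delta\to0}\limsup_{k\to\infty}|S(k,\delta)|/q_1(k)=0$.
\end{definition}

\begin{statement}\label{dyadic}
Let $s$ be positive and regularly varying of index $\nu$, and let $\theta+\nu>0$.
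If $t_j\geq0$ and $\sum_{j<J}t_j\leq T(J/k)^\theta$ for $1\leq J\leq k/2$, then for some $\eta=\eta(\theta+\nu)>0$
$$
\sum_{j\leq\delta k}s(j)t_j\lesssim\delta^\eta\,Ts(k)\qquad\mbox{for}\quad 1/k\leq\delta\leq1/4 .
$$
\end{statement}
\begin{proof}
Take $\eta=(\theta+\nu)/2$. By Potter's bounds the block $J/2\leq j<J$ contributes $\lesssim Ts(k)(J/k)^\eta$, and the term $j=0$ obeys this bound with $J=1$.
Sum over the powers of two $J\leq2\delta k$.
\end{proof}

The next statement is a weighted form of Marchaud's inequality.
\begin{statement}\label{march}
Let $|\Delta_h^2a_k|\lesssim a_k(h/k)^\theta$ for $1\leq h\leq k/4$. Then for $1\leq h\leq k/2$
\begin{align*}
 &|\Delta_ha_k|\lesssim a_k(h/k)^\theta&&\mbox{if }0<\theta<1,\\
 &d_k\lesssim a_k/k,\qquad|\Delta_hd_k|\lesssim(a_k/k)(h/k)^{\theta-1}&&\mbox{if }1<\theta<2 .
\end{align*}
\end{statement}
\begin{proof}
We have $h^{-1}\Delta_ha_k=(2h)^{-1}\Delta_{2h}a_k+(2h)^{-1}\Delta_h^2a_k$.
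If $\theta<1$, iterate this identity until the step lies in $(k/4,k/2]$, where the first difference is $O(a_k)$.

If $\theta>1$, start the iteration from the step $1$. For every power of two $h\leq k/2$ we obtain
$$
|d_k+h^{-1}\Delta_ha_k|\lesssim(a_k/k)(h/k)^{\theta-1}.
$$
The largest such $h$ gives $d_k\lesssim a_k/k$.
Subtracting the same relation at $k-h$ gives the bound on $\Delta_hd_k$ for powers of two $h\leq k/4$.
It extends to all $h\leq k/5$ by the binary expansion of $h$, and for larger $h$ it follows from $d_k\lesssim a_k/k$.
\end{proof}

Let $u^{(n)}$ be the $n$-th convolution power of $u$, and put $f_k=kd_k$.
\begin{statement}\label{ident}
For $n\geq1$
\begin{equation}\label{id}
 ku^{(n)}_k=n\,(f*u^{(n+1)})_k,\qquad k\Delta u^{(n)}_k+u^{(n)}_{k-1}=n\,(f*\Delta u^{(n+1)})_k .
\end{equation}
For every piecewise continuous function $\psi$ on $[0,1]$
\begin{equation}\label{weak}
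 \frac1{ka_k}\sum_{j=0}^k\psi(j/k)f_{k-j}\to\alpha\int_0^1\psi(x)(1-x)^{-\alpha}dx .
\end{equation}
\end{statement}
\begin{proof}
Differentiate $(1-d(z))^{-n}$ to get the first identity, and apply $\Delta$ to get the second.
Karamata's theorem gives $\sum_{i\leq k}f_i=\sum_{i<k}a_i-ka_k\sim\frac{\alpha}{1-\alpha}ka_k$.
Together with regular variation this proves~\eqref{weak} for indicators of intervals, and the general case follows by approximation.
\end{proof}

\section{Smoothness forced by the decay of the inverse matrix}\label{NEC}
We start from the converse question: what does~\eqref{B} tell us about $a$?
\begin{theorem}\label{nec}
If $a$ is admissible and~\eqref{B} holds, then
\begin{equation}\label{Z}
 |\Delta_h^2a_k|\lesssim\frac{h^2a_h^2}{k^2a_k}\qquad\mbox{for}\quad1\leq h\leq k/4 .
\end{equation}
\end{theorem}
The right-hand side is comparable to $q_1(k)/q_2(h)$, and for $a_k\asymp k^{-\alpha}$ to $a_k(h/k)^{2-2\alpha}$.
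The estimate is automatic when $h$ is comparable to $k$.
\begin{proof}
Let $h\leq k/16$ and put $\rho=ha_h/(ka_k)$, so that we need $|\Delta_h^2a_k|\lesssim a_k\rho^2$. By Potter's bounds
$$
(h/k)^{1-\alpha+\eps}\lesssim\rho\lesssim(h/k)^{1-\alpha-\eps}.
$$
Put $x=\Delta_ha$ and $X=\max_{k/4\leq i\leq k}|x_i|$.
Since $a$ is monotone, $\|x\|_1=2\sum_{i<h}a_i\lesssim ha_h$.

Differentiating $a(z)=1/b(z)$ gives $ka_k=-(a*a*e)_k$, where $e_i=ib_i=O(p_1(i))$.
Apply $\Delta_h^2$ to obtain
$$
k\Delta_h^2a_k=-(x*x*e)_k-2hx_{k-h}.
$$
In the convolution, the terms with $e_i$, $i\geq k/2$, contribute $\lesssim\|x\|_1^2p_1(k)$.
For $i<k/2$ we have $|(x*x)_{k-i}|\leq2\|x\|_1X$, and $\sum_{i\leq k}p_1(i)\lesssim1/a_k$.
As $h/k\leq\rho$, it follows that
\begin{equation}\label{boot}
 |\Delta_h^2a_k|\lesssim a_k\rho^2+\rho X .
\end{equation}

We use~\eqref{boot} three times, with a small $\eps>0$.
The trivial bound $X\lesssim a_k$ and Statement~\ref{march} give $X\lesssim a_k(h/k)^{1-\alpha-\eps}$.
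Then~\eqref{boot} improves to $|\Delta_h^2a_k|\lesssim a_k(h/k)^{2-2\alpha-2\eps}$.
Choose $\theta$ with $1-\alpha<\theta<\min(1,2-2\alpha-2\eps)$.
Statement~\ref{march} now gives $X\lesssim a_k(h/k)^\theta\lesssim a_k\rho$, and~\eqref{boot} becomes~\eqref{Z}.
\end{proof}

\section{The asymptotic formula for the inverse matrix}\label{GEN}
Put $\kappa_n=\Gamma(1-\alpha)^{-n}/\Gamma(n\alpha)$ and consider the relations
\begin{subequations}\label{R}
\begin{align}
 u^{(n)}_k&=(\kappa_n+o(1))\,p_n(k),\label{Ra}\\
 \Delta u^{(n)}_k&=((n\alpha-1)\kappa_n+o(1))\,q_n(k).\label{Rb}
\end{align}
\end{subequations}
For $n=1$ these are the strong renewal theorem and~\eqref{A}.
For large $n$ they need no further assumptions.
\begin{statement}\label{base}
If $n\alpha>2$, then~\eqref{R} holds.
\end{statement}
The proof is a routine Fourier computation and is given in the Appendix.
We shall descend from large $n$ to $n=1$ using~\eqref{id}.

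Fix a non-increasing function $\chi\in C^1$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.
For $0<\delta\leq1/12$ and $k\geq1/\delta$ put
$$
y_j=\chi\Bigl(\frac j{\delta k}\Bigr)u^{(n+1)}_j .
$$
Both $y_j$ and $\Delta y_j$ vanish for $j>3\delta k$, and $\sum_j\Delta y_j=0$.
If~\eqref{R} holds for $n+1$, then
\begin{equation}\label{y}
 |y_j|\lesssim p_{n+1}(j),\qquad|\Delta y_j|\lesssim q_{n+1}(j)
\end{equation}
uniformly in $k$ and $\delta$. The first bound needs only~\eqref{Ra}.

\begin{statement}\label{far}
If~\eqref{Ra} holds for $n+1$, then
\begin{equation}\label{far1}
 u^{(n)}_k=(\kappa_n+O(\delta^\alpha)+o(1))\,p_n(k)+\frac nk\sum_jy_jf_{k-j}.
\end{equation}
If also~\eqref{Rb} holds for $n+1$, then
\begin{equation}\label{far2}
 k\Delta u^{(n)}_k+u^{(n)}_{k-1}=(n\alpha\kappa_n+O(\delta^\alpha)+o(1))\,p_n(k)+n\sum_j\Delta y_j\,f_{k-j}.
\end{equation}
\end{statement}
\begin{proof}
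Put $\mu=(n+1)\alpha$ and $\Psi(x)=\kappa_{n+1}(1-\chi(x/\delta))x^{\mu-1}$.
Under the respective assumptions we have, uniformly in $j\leq k$,
$$
u^{(n+1)}_j-y_j=(\Psi(j/k)+o(1))\,p_{n+1}(k),\qquad
\Delta(u^{(n+1)}-y)_j=(\Psi'(j/k)+o(1))\,q_{n+1}(k).
$$
Insert this in~\eqref{id} and use~\eqref{weak}.
The coefficients of $p_n(k)$ in~\eqref{far1} and~\eqref{far2} tend to $nH(1)$ and $nH'(1)$, where for $t$ near $1$
$$
H(t)=\alpha\int_0^t\Psi(x)(t-x)^{-\alpha}dx
=\frac{\kappa_n}{n}\,t^{n\alpha}-\alpha\kappa_{n+1}\int_0^{2\delta}\chi(x/\delta)\,x^{\mu-1}(t-x)^{-\alpha}dx .
$$
The last integral and its derivative in $t$ are $O(\delta^\mu)$.
\end{proof}

The general criterion is expressed through the sum
\begin{equation}\label{G}
 G(k,\delta)=\sum_{j\geq0}\chi\Bigl(\frac j{\delta k}\Bigr)u^{(2)}_j\,\Delta^2a_{k-j}.
\end{equation}
It is linear in the elements of $a$ with indices close to $k$.
Its kernel depends only on the elements with indices below $2\delta k$.

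\begin{theorem}\label{main}
Let $a$ be admissible of index $\alpha\in(0,1)$.
If~\eqref{Z} holds, then~\eqref{R} holds for all $n\geq2$, and for some $\eta>0$
\begin{equation}\label{exp}
 b_k=(-\gamma+O(\delta^\eta)+o(1))\,q_1(k)-G(k,\delta).
\end{equation}
Moreover,
\begin{enumerate}
\item the bound~\eqref{B} holds if and only if~\eqref{Z} holds and $G(k,\delta)=O(q_1(k))$ for some, and then for every, fixed $\delta\leq1/12$;
\item the formula~\eqref{A} holds if and only if~\eqref{Z} holds and $G$ is negligible.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume~\eqref{Z}.
Choose $\theta>0$ with $2-3\alpha<\theta<2-2\alpha$, taking $\theta>1$ if $\alpha<1/2$. For $\alpha\geq1/2$ we have $\theta<1$.
By Potter's bounds Statement~\ref{march} applies with this $\theta$. In particular,
$$
\sum_{j<J}d_{k-j}\lesssim a_k(J/k)^{\min(\theta,1)}\qquad\mbox{for}\quad1\leq J\leq k/2 .
$$
Since $2\alpha-1+\min(\theta,1)>0$, Statement~\ref{dyadic} gives for every $n\geq1$
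\begin{equation}\label{near}
 \sum_{j\leq3\delta k}p_{n+1}(j)\,d_{k-j}\lesssim\delta^\eta p_n(k).
\end{equation}
Suppose that~\eqref{R} holds for $n+1$.
Use~\eqref{y} and~\eqref{near} in~\eqref{far1}, and let $k\to\infty$ and then $\delta\to0$. We obtain~\eqref{Ra} for $n$.

Now let $n\geq2$. Put $t_j=f_{k-j}$ if $\theta<1$, and $t_j=|f_{k-j}-f_k|$ if $\theta>1$.
In the second case Statement~\ref{march} gives $t_j\lesssim a_k(j/k)^{\theta-1}$.
So in both cases $\sum_{j<J}t_j\lesssim ka_k(J/k)^\theta$.
We have $\sum_j\Delta y_j=0$ and $(n+1)\alpha-2+\theta>0$. Hence~\eqref{y} and Statement~\ref{dyadic} give
$$
\Bigl|\sum_j\Delta y_j\,f_{k-j}\Bigr|\lesssim\sum_{j\leq3\delta k}q_{n+1}(j)\,t_j\lesssim\delta^\eta p_n(k).
$$
Thus~\eqref{far2} yields~\eqref{Rb} for $n$.
Starting from Statement~\ref{base}, we conclude that~\eqref{R} holds for all $n\geq2$, and~\eqref{Ra} holds for $n=1$.

It remains to examine~\eqref{far2} for $n=1$. Write
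$$
\frac1k\sum_j\Delta y_j\,f_{k-j}=\sum_j\Delta y_j\,d_{k-j}-\frac1k\sum_jj\,\Delta y_j\,d_{k-j}.
$$
By summation by parts the first sum on the right equals $-G(k,\delta)$.
Since $j|\Delta y_j|\lesssim p_2(j)$, the second term is $O(\delta^\eta q_1(k))$ by~\eqref{near}.
As $(1-\alpha)\kappa_1=\gamma$, this proves~\eqref{exp}.
Both equivalences follow from~\eqref{exp} and Theorem~\ref{nec}.
\end{proof}

\section{Explicit criteria for $\alpha>1/2$ and in the convex case}\label{EXP}
We now remove the fundamental matrix from the criterion. With all sums over $0\leq j\leq\delta k$, define
$$
S_1=\sum q_2(j)\,d_{k-j},\qquad S_2=\sum p_2(j)\,|\Delta^2a_{k-j}|,\qquad S_3=\sum q_2(j)\,|d_{k-j}-d_k| .
$$
We say that $S_i$ is \emph{controlled} if $S_i(k,\delta)=O(q_1(k))$ for some $\delta>0$.
\begin{theorem}\label{expl}
Let $a$ be admissible of index $\alpha\in(0,1)$.
\begin{enumerate}
\item If one of $S_1,S_2,S_3$ is controlled, then~\eqref{B} holds. If one of them is negligible, then~\eqref{A} holds.
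\item Let $\alpha>1/2$. Then~\eqref{B} holds if and only if $S_1$ is controlled, and~\eqref{A} holds if and only if $S_1$ is negligible.
\item Let $\Delta^2a_k\geq0$ for all large $k$. Then~\eqref{B} holds if and only if $S_2$ is controlled, and~\eqref{A} holds if and only if $S_2$ is negligible.
\end{enumerate}
\end{theorem}
\begin{proof}
1. We have
$$
\Delta_h^2a_k=\sum_{h\leq j<2h}d_{k-j}-\sum_{j<h}d_{k-j}=\sum_{j<2h}\min(j+1,2h-1-j)\,\Delta^2a_{k-j}.
$$
In the middle expression $d_k$ may be subtracted from every term.
Also $q_2(j)\gtrsim q_2(h)$ for $j<2h$, and $p_2(j)=(j+1)q_2(j)$.
Hence $|\Delta_h^2a_k|\lesssim S_i(k,\delta)/q_2(h)$ for $2h\leq\delta k$ and each $i$.
A controlled $S_i$ therefore implies~\eqref{Z}, and so~\eqref{y} holds with $n=1$. From
$$
G=\sum_jy_j\Delta^2a_{k-j}=-\sum_j\Delta y_j\,d_{k-j}=-\sum_j\Delta y_j\,(d_{k-j}-d_k)
$$
we get $|G(k,\delta)|\lesssim S_i(k,3\delta)$, and Theorem~\ref{main} applies.

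For necessity in parts 2 and 3, call a quantity \emph{small} if it is $O(q_1(k))$ for each fixed $\delta$ when we assume~\eqref{B}, and if it is negligible when we assume~\eqref{A}.
By Theorem~\ref{main}, $G$ is small and~\eqref{R} holds for $n=2$.

2. Put $g=\Delta u^{(2)}$ and $Y(k)=\sum_{j\leq\delta k}g_jd_{k-j}$.
The sum $G+Y$ contains only terms with $\delta k<j\leq3\delta k$. For large $k$ it is bounded by
$$
Cq_2(\lfloor\delta k\rfloor)\sum_{j\leq3\delta k}d_{k-j}\lesssim\delta^{2\alpha-1}q_1(k).
$$
Thus $Y$ is small.

Since $\alpha>1/2$, we have $g_j\gtrsim q_2(j)$ for large $j$, and $u^{(2)}_j\to\infty$.
Finitely many $g_j$ may be negative, and we remove them by averaging.
As $u^{(2)}$ is non-negative, eventually increasing and unbounded, we can fix $H$ such that $\Delta_Hu^{(2)}_j\geq0$ for all $j$.
Moreover, $\Delta_Hu^{(2)}_j\gtrsim q_2(j)$ for all $j\geq j_0$, with some $j_0$. Now
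$$
\sum_{l=0}^{H-1}Y(k-l)=\sum_{j\leq\delta k}\Delta_Hu^{(2)}_j\,d_{k-j}+o(q_1(k)).
$$
Indeed, the two sums differ by a bounded number of terms with $j=\delta k+O(1)$, and $d_i=o(a_i)$.
Hence $\sum_{j_0\leq j\leq\delta k}q_2(j)d_{k-j}$ is small.
Its first term shows that $d_k$ is small, which takes care of the terms with $j<j_0$.

3. For large $k$ all terms of $G$ are non-negative, and $u^{(2)}_j\gtrsim p_2(j)$ for $j\geq j_0$.
Hence $\sum_{j_0\leq j\leq\delta k}p_2(j)\Delta^2a_{k-j}$ is small, and the terms with $j<j_0$ are treated as before.
\end{proof}

\begin{corollary}\label{cor}
An admissible sequence satisfies~\eqref{A} if $\Delta^2a_k=O(a_k/k^2)$.
For $\alpha>1/2$ it suffices that $d_k=O(a_k/k)$, which is true for every convex sequence.
\end{corollary}
\begin{proof}
By Karamata's theorem, for large $k$ we have $S_2\lesssim\delta^{2\alpha}q_1(k)$ in the first case and $S_1\lesssim\delta^{2\alpha-1}q_1(k)$ in the second.
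\end{proof}
These sufficient conditions are of the same kind as those in~\cite{top1,top2}.
For $\alpha>1/2$ a weaker form of~\eqref{A} needs no condition at all.

\begin{theorem}\label{mean}
If $a$ is admissible of index $\alpha\in(1/2,1)$, then
$$
\sum_{N<k\leq2N}|b_k+\gamma q_1(k)|=o(Nq_1(N)).
$$
In particular,~\eqref{A} holds outside a set of indices of density zero, and $\sum_{k>N}|b_k|\sim u_N$.
\end{theorem}
\begin{proof}
By Statement~\ref{base}, \eqref{R} holds for $n=4$.
For $n\geq1$ the index of $p_{n+1}$ is positive, so~\eqref{near} follows from Statement~\ref{dyadic} with $\theta=0$.
Then~\eqref{far1} gives~\eqref{Ra} for $n=3,2,1$.

Put $r^{(n)}=\Delta u^{(n)}-(n\alpha-1)\kappa_nq_n$.
We show by descent from $n=4$ that
$$
\sum_{N<k\leq2N}|r^{(n)}_k|=o(Nq_n(N)).
$$
Assume this for $n+1\geq2$, and put $\mu=(n+1)\alpha>1$.
Summation over dyadic blocks gives $\sum_{k\leq2N}|r^{(n+1)}_k|=o(Nq_{n+1}(N))$.
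In the second identity~\eqref{id} split $\Delta u^{(n+1)}_j$ into three parts: the remainder $r^{(n+1)}_j$, the main term for $j\leq\delta k$, and the main term for $j>\delta k$.

Since $\sum_{k\leq2N}f_k\lesssim Na_N$, the first two parts contribute at most $(o(1)+O(\delta^{\mu-1}))N^2q_n(N)$ to the $l^1$ norm over $N<k\leq2N$.
By~\eqref{weak} the third part contributes $(n\alpha\kappa_n+O(\delta^{\mu-1})+o(1))p_n(k)$ at each $k$, because
$$
\alpha(\mu-1)\kappa_{n+1}\int_0^1x^{\mu-2}(1-x)^{-\alpha}dx=\alpha\kappa_n .
$$
Subtract $u^{(n)}_{k-1}\sim\kappa_np_n(k)$, divide by $k$, and let $N\to\infty$ and then $\delta\to0$.
This completes the descent.
The remaining assertions follow from Chebyshev's inequality and from $\gamma\sum_{k>N}q_1(k)\sim\kappa_1p_1(N)$.
\end{proof}

\section{Perturbations of matrices with smooth decay}\label{REF}
For $\alpha\leq1/2$ and non-convex $a$ the terms of~\eqref{G} can cancel.
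If $a$ is close to a smooth sequence, this cancellation is captured by a fixed linear operator.
\begin{definition}
A \emph{reference sequence} is a positive multiple $w$ of an admissible sequence with $\Delta^2w_k=O(w_k/k^2)$. Its inverse $v$ is defined by $v(z)=1/w(z)$.
\end{definition}
Summing the second differences gives $\Delta w_k=O(w_k/k)$.
By Corollary~\ref{cor}, $v_k\sim-\gamma/(k^2w_k)$. Thus $v\in l^1$, and $\sum v_k=0$ because $\sum w_k=\infty$.

\begin{theorem}\label{comp}
Let $w$ be a reference sequence of index $\alpha\in(0,1)$, and let $a$ be admissible.
Suppose that $r_n=\sup_{k\geq2^n}|a_k/w_k-1|$ satisfies $\sum r_n^\theta<\infty$ for some $0<\theta<\alpha$.
Then~\eqref{B} holds if and only if $(v*v*a)_k=O(q_1(k))$, and~\eqref{A} holds if and only if $(v*v*a)_k\sim v_k$.
\end{theorem}
\begin{proof}
First we show that $W=v*a$ is invertible in $l^1$.
We may enlarge $r_n$ so that $r_n\geq2^{-n}$.
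Let $e^{(n)}$ be the restriction of $a-w$ to $2^n\leq k<2^{n+1}$, and put $J=\lceil2^nr_n\rceil$.
Then $\|e^{(n)}\|_1\lesssim Jw_{2^n}$, and $\|\Delta e^{(n)}\|_1\lesssim w_{2^n}$ by monotonicity.
Since $\sum v_j=0$, the theorems of Karamata and Potter give
$$
\|v*e^{(n)}\|_1\leq\sum_{j\geq1}|v_j|\,\|\Delta_je^{(n)}\|_1\lesssim w_{2^n}\sum_{j\geq1}|v_j|\min(j,J)\lesssim\frac{w_{2^n}}{w_J}\lesssim r_n^\theta .
$$
Hence $W\in l^1$ and $W(1)=1$.
At the other points of the closed unit disc $W(z)=\frac{(1-z)a(z)}{(1-z)w(z)}\neq0$ by aperiodicity.
By Wiener's lemma $X(z)=1/W(z)$ also has summable coefficients.

We have $v*v*a=v*W$ and $b=v*X$.
The roles of $W$ and $X$ are now symmetric.
So it suffices to show that if $x=v*W$ is $O(q_1)$, or is asymptotic to $v$, then the same is true of $v*X$.

Since $W=w*x$ and $\sum x_j=0$,
$$
W_k=\sum_{j\leq k/2}x_j(w_{k-j}-w_k)-w_k\sum_{j>k/2}x_j+\sum_{k/2<j\leq k}x_jw_{k-j}=O(1/k).
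$$
The identities $X'=-X^2W'$ and $(X^2)'=2XX'$ for the generating functions show that the coefficients of $X$ and $X^2$ are also $O(1/k)$. Next,
\begin{equation}\label{leib}
 (vX)'(z)=2X(z)v'(z)-X(z)^2x'(z).
\end{equation}

Let $Y\in l^1$ with $Y_k=O(1/k)$, and let $t_k=O(p_1(k))$.
We split $(Y*t)_k=\sum Y_jt_{k-j}$ at $j=(1-\delta)k$.
For large $k$ the terms with $j>(1-\delta)k$ contribute at most
$$
\frac Ck\sum_{i\leq\delta k}p_1(i)\lesssim\delta^\alpha p_1(k).
$$
In the other terms $|t_{k-j}|\leq C_\delta p_1(k)$.
Hence $Y*t=O(p_1)$.
If $t_k=(\lambda+o(1))p_1(k)$, dominated convergence gives $(Y*t)_k=(\lambda Y(1)+o(1))p_1(k)$.
Apply this to the two terms of~\eqref{leib}, with $t_k=kv_k$ and $t_k=kx_k$.
Since $X(1)=1$, both assertions follow.
\end{proof}

Taking $w(z)=c\,\Gamma(1-\alpha)(1-z)^{\alpha-1}$ gives the result for kernels of Abel type.
\begin{corollary}\label{abel}
Let $a$ be admissible and $a_k=ck^{-\alpha}+O(k^{-\alpha-\eps})$ with $c,\eps>0$. Then
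\begin{align*}
 b_k=O(k^{\alpha-2})\quad&\Longleftrightarrow\quad\Delta^{2-2\alpha}a_k=O(k^{\alpha-2}),\\
 b_k\sim-\frac\gamma c\,k^{\alpha-2}\quad&\Longleftrightarrow\quad\Delta^{2-2\alpha}a_k\sim\frac{c\,\Gamma(1-\alpha)}{\Gamma(\alpha-1)}\,k^{\alpha-2}.
\end{align*}
For $\alpha=1/2$ the two conditions are $d_k=O(k^{-3/2})$ and $d_k\sim\frac c2k^{-3/2}$.
\end{corollary}
\begin{remark}
Monotonicity of $a$ was used only to show that $W$ is invertible in $l^1$.
The first equivalence therefore holds for any sequence $a$ such that $(1-z)^{1-\alpha}a(z)$ has summable coefficients and no zeros in the closed unit disc.
\end{remark}

For $\alpha\leq1/2$ the assumption on $r_n$ cannot be weakened to $r_n\to0$.
\begin{theorem}\label{unst}
For every $0<\alpha\leq1/2$ there are admissible sequences $a$ and $\tilde a$ with
$$
a_k\sim\tilde a_k\sim\frac{k^{-\alpha}}{\Gamma(1-\alpha)},\qquad\Delta^2(a-\tilde a)_k=o(k^{-\alpha-2}),
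$$
such that~\eqref{A} holds for $a$, while even~\eqref{B} fails for $\tilde a$.
\end{theorem}
\begin{proof}
Let $w(z)=(1-z)^{\alpha-1}$ and
$$
\tilde w_k=w_k\Bigl(1+\eps\,\frac{\sin\log(k+1)}{\log(k+2)}\Bigr).
$$
For small $\eps>0$ both are reference sequences, both $-\Delta w_k$ and $-\Delta\tilde w_k$ are comparable to $k^{-\alpha-1}$ for $k\geq1$, and $\Delta^2(w-\tilde w)_k=o(k^{-\alpha-2})$.
Put $P=v*v$ and $\tilde P=\tilde v*\tilde v$.
Then $P_j=O(j^{2\alpha-3})$, $\tilde P_j=O(j^{\alpha-2})$, and $\tilde P=X*P$ with $X(z)=w(z)^2/\tilde w(z)^2$.

By dominated convergence, as $t\to0$,
$$
\frac{\tilde w(e^{-t})}{w(e^{-t})}=1+\frac{\eps}{\log(1/t)}\Bigl(\mathrm{Im}\,\frac{\Gamma(1-\alpha+i)\,t^{-i}}{\Gamma(1-\alpha)}+o(1)\Bigr).
$$
Hence $X(z)$ has unbounded variation on $[0,1)$, and so $X\notin l^1$.

The sequences $P*e$ with finitely supported $e$ are dense in the space $c_0$ of null sequences.
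Indeed, a functional from $l^1\subset l^2$ that annihilates them is zero, because $(1-z)^{2-2\alpha}$ is an outer function.
The functional $x\mapsto(X*x)_J$ on $c_0$ has norm $\sum_{j\leq J}|X_j|$, which is unbounded in $J$.
So there are finitely supported sequences $e^{(n)}$ and indices $J_n$ with
$$
\|P*e^{(n)}\|_\infty\leq1,\qquad|(\tilde P*e^{(n)})_{J_n}|\geq n^2 .
$$
Choose $k_n$ with $k_{n+1}>4k_n$ so large that $J_n$ and the support of $e^{(n)}$ lie in $[0,k_n/2]$, and
$$
\|e^{(n)}\|_1\leq\log k_n\leq2^{-n}k_n^{2-\alpha}.
$$
Put
$$
e_k=\sum_{n\geq n_0}n^{-1}k_n^{\alpha-2}e^{(n)}_{k-k_n},\qquad a=w+e,\qquad\tilde a=\tilde w+e .
$$
Then $e_k=O(k^{\alpha-2}\log k)$.
This gives $\Delta e_k=o(k^{-\alpha-1})$ if $\alpha<1/2$.
For $\alpha=1/2$ the same estimate follows from $\Delta e^{(n)}=P*e^{(n)}$.
Thus for large $n_0$ both $a$ and $\tilde a$ are strictly decreasing and admissible.
Theorem~\ref{comp} applies to the pairs $(a,w)$ and $(\tilde a,\tilde w)$.

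The $n$-th summand contributes to $(P*e)_k$ nothing for $k<k_n$, at most $n^{-1}k_n^{\alpha-2}$ for $k_n\leq k\leq2k_n$, and $O(2^{-n}k^{2\alpha-3})$ for $k>2k_n$.
Hence $v*v*a=v+P*e\sim v$, and $a$ satisfies~\eqref{A}.

At $k=k_n+J_n$ the $n$-th summand contributes to $(\tilde P*e)_k$ at least $nk_n^{\alpha-2}$ in modulus.
The earlier summands contribute $O(k^{\alpha-2})$ in total, and the later ones contribute nothing.
Hence $\tilde v*\tilde v*\tilde a=\tilde v+\tilde P*e$ is not $O(k^{\alpha-2})$, and $\tilde a$ violates~\eqref{B}.
\end{proof}
\begin{remark}\label{kernel}
The sequence $a$ satisfies~\eqref{Z} by Theorem~\ref{nec}, and so does $\tilde a$, because $\Delta_h^2(a-\tilde a)_k=O(h^2k^{-\alpha-2})$.
If $u^{(2)}_j$ in~\eqref{G} is replaced by one and the same kernel of size $O(p_2(j))$, the sums for $a$ and $\tilde a$ differ by $o(q_1(k))$.
Thus for $\alpha\leq1/2$ the kernel in Theorem~\ref{main} cannot be replaced by $\kappa_2p_2(j)$, or by any other kernel of this size that depends only on the asymptotics of $a$.
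For the kernel $\kappa_2p_2(j)$ this is meant with $p_2$ computed from the common asymptotics $k^{-\alpha}/\Gamma(1-\alpha)$.
\end{remark}

\section{Examples}\label{EX}
For the test sequence $a_k=(1+k)^{-\alpha}$ of~\cite{fsz}, Corollary~\ref{cor} gives $b_k\sim-\gamma k^{\alpha-2}$, in agreement with the computations reported there.
The following examples show how this can change under perturbation. In the first two, $p\geq2$ is an integer.

\begin{example}
Let $\alpha>1/2$ and $a_k=(1+n^p)^{-\alpha}$ for $n^p\leq k<(n+1)^p$.
The non-zero $d_k$ have size $k^{-\alpha-1/p}$ and spacing of order $k^{1-1/p}$.
Hence $S_1\lesssim k^{-\alpha-1/p}+\delta^{2\alpha-1}k^{\alpha-2}$, while $S_1\gtrsim k^{-\alpha-1/p}$ at $k=n^p$.
By Theorem~\ref{expl},~\eqref{A} holds exactly when $\alpha>1-1/(2p)$, and~\eqref{B} holds exactly when $\alpha\geq1-1/(2p)$.
So the inverse can be asymptotically smooth although almost all $d_k$ vanish.
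\end{example}

\begin{example}
Let $\alpha<1/2$ and $p>1/(1-2\alpha)$.
Let $\log a_k$ be the piecewise linear interpolant of $-\alpha\log(1+k)$ with nodes $n^p$, $n\geq0$.
This sequence is log--convex, $a_k=k^{-\alpha}(1+O(k^{-2/p}))$ and $d_k\sim\alpha k^{-\alpha-1}$.
At the node $n^p$ the slope of $\log a$ increases by an amount of order $n^{-p-1}$.
So $\Delta^2a_k\gtrsim k^{-\alpha-1-1/p}$ for $k=n^p+1$, which contradicts~\eqref{Z} with $h=1$.
By Theorem~\ref{nec}, $b_k$ is not $O(k^{\alpha-2})$, although $\sum|b_k|=2$ by~\cite{fsz}.
\end{example}

\begin{example}
Let $\alpha\leq1/2$ and $1-d(z)=\frac12(1-z)^\alpha+\frac12(1-z^2)^\alpha$. Then $d_k\asymp k^{-\alpha-1}$.
The function $b(z)$ continues analytically across the unit circle except at $z=\pm1$, and near $z=-1$
$$
b(z)=2^{2-\alpha}\bigl(1-(1+z)^\alpha+O(|1+z|^{2\alpha})\bigr).
$$
Singularity analysis~\cite{fo} gives
$$
b_k=-(\gamma+o(1))\,q_1(k)+\Bigl(\frac{2^{2-\alpha}}{|\Gamma(-\alpha)|}+o(1)\Bigr)(-1)^kk^{-\alpha-1}.
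$$
Thus Theorem~\ref{mean} does not extend to any $\alpha\leq1/2$.
For $\alpha<1/2$ the elements of the inverse alternate in sign and decay at the rate $1+\alpha$ instead of $2-\alpha$.
\end{example}

\section{Conclusion}
For monotone aperiodic sequences that vary regularly with index $-\alpha$, $0<\alpha<1$, we have determined when the inverse matrix decays like the derivative of the fundamental matrix.
For $\alpha>1/2$ this always happens in the mean, and pointwise decay depends only on how strongly the differences $d_k$ concentrate.
For $\alpha\leq1/2$ smoothness of the sequence is needed.
The criterion is then explicit for convex sequences and for perturbations of a reference sequence as in Theorem~\ref{comp}.
In the remaining cases it involves the kernel $u*u$, and Theorem~\ref{unst} shows that the asymptotics of this kernel do not suffice.
The boundary indices $\alpha=0$ and $\alpha=1$, and matrices without Toeplitz structure, are not covered by our results.

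\appendix
\section{High convolution powers of the fundamental matrix}
We prove Statement~\ref{base} by the Fourier method, as in~\cite{gl}.
Put $z=e^{-s/k}$ with $s=1+iy$, $|y|\leq\pi k$. For $r=0,1$ Cauchy's formula gives
\begin{equation}\label{cauchy}
 k^{1+r}a_k^n\,\Delta^ru^{(n)}_k=\frac1{2\pi}\int_{-\pi k}^{\pi k}\bigl(k(1-z)\bigr)^r\Bigl(\frac{a_k}{1-d(z)}\Bigr)^ne^s\,dy .
\end{equation}
For fixed $s$, Potter's bounds and dominated convergence give
$$
\frac{a(z)}{ka_k}\to\int_0^\infty e^{-sx}x^{-\alpha}dx=\Gamma(1-\alpha)s^{\alpha-1}.
$$
Hence $(1-d(z))/a_k\to\Gamma(1-\alpha)s^\alpha$.

We claim that $|1-d(z)|\gtrsim a_k|s|^{\alpha-\eps}$ for every $\eps\in(0,\alpha)$.
All terms of
$$
\mathrm{Re}\,(1-d(z))=\sum_jd_j\bigl(1-e^{-j/k}\cos(jy/k)\bigr)
$$
are non-negative.
For $|y|\leq1$ the terms with $j>k$ give at least $(1-e^{-1})a_k$.
For $1<|y|\leq\eps_0k$ put $t=k/|y|$. If $\eps_0$ is small, the terms with $t/2<j\leq t$ give at least
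$$
(1-\cos\tfrac12)(a_{\lfloor t/2\rfloor}-a_{\lfloor t\rfloor})\gtrsim a_{\lfloor t\rfloor}\gtrsim a_k|y|^{\alpha-\eps}.
$$
For $|y|>\eps_0k$, aperiodicity and compactness give $|1-d(z)|\gtrsim1\gtrsim a_kk^{\alpha-\eps}$.
This proves the claim.

Since $k|1-z|\leq|s|$, the integrand in~\eqref{cauchy} is $O(|s|^{1-n(\alpha-\eps)})$.
This majorant is integrable if $n\alpha>2$ and $\eps$ is small. Therefore~\eqref{cauchy} converges to
$$
\frac{\Gamma(1-\alpha)^{-n}}{2\pi}\int_{-\infty}^\infty s^{r-n\alpha}e^s\,dy=\frac{\Gamma(1-\alpha)^{-n}}{\Gamma(n\alpha-r)},
$$
which is~\eqref{R}. \qed

\end{document}
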